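# A short proof of consistency for the kernel-like estimate in Wiener systems with bounded i.i.d. input

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short proof of Mzyk's theorem on mean-square consistency of a kernel-like estimate of the static characteristic in a Wiener system. The input is bounded and i.i.d., the impulse response decays exponentially, and the noise is zero-mean, stationary, ergodic and independent of the input. Convergence is shown at each continuity point of the characteristic near which the input density is continuous and positive. The only moment condition used is one without which the mean-square error is infinite. The proof compares the average of the selected noise samples with the average of all of them. It also gives an error bound for Lipschitz characteristics and extends to Wiener-Hammerstein systems with bounded ones.

**Keywords:** Wiener system, nonparametric identification, kernel estimate, ergodic noise, mean-square consistency.

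## 1. INTRODUCTION

In a Wiener system the argument of the static nonlinearity is the unmeasured output of a linear filter. For Gaussian excitation, the invertible part of the nonlinearity can be recovered by inverse regression (Greblicki [1992]). For other excitations, Mzyk [2007] proposed to average the output over those instants at which the recent inputs all lie near the estimation point. Theorem 2 of Mzyk [2010] states that this estimate is mean-square consistent for IIR dynamics and an explicit family of bandwidths. Related kernel methods appear in Greblicki [2010], Mzyk [2012], and Mzyk and Wachel [2017]. Hong and Linton [2016] treat kernel regression on infinitely many lags. Their pointwise theorem gives convergence in probability under mixing and moments of order above two, so it does not contain Mzyk's result.

The proof in Mzyk [2010] confines each past input to a window of its own width, multiplies the probabilities of these windows, and analyses the resulting exponent. The outcome is that the expected number of selected measurements diverges. The passage from there to mean-square convergence is quoted from Mzyk [2007]. We know that earlier paper only through this use of it, and our comparisons refer to the 2010 proof.

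The contribution of the present paper is the following:

- In Sections 2–4 we prove the whole theorem, including the quoted passage. A single window, common to all lags, replaces the auxiliary proposition and the exponent calculation. A single identity, (12) below, handles both the random denominator and the dependence in the noise. Beyond elementary probability, only the mean ergodic theorem is used.
- In Section 5 we apply the same proof to Hammerstein and Wiener-Hammerstein systems with summable impulse responses and a bounded characteristic, continuous at the relevant point.

The estimate and the localization inequality (5) are Mzyk's. The other ingredients adapt familiar devices: approximation of a function of the infinite past by a finite block (Ibragimov [1962]), centring of random selectors in an ergodic average (Bourgain [1988]), and expansion of a ratio around a deterministic denominator (see e.g. Doukhan and Lang [2009]).

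## 2. STATEMENT OF THE PROBLEM

We consider the Wiener system

$$y_k=\mu(x_k)+z_k,\qquad x_k=\sum_{j=0}^{\infty}\lambda_j u_{k-j}. \tag{1}$$

The value $\mu(x)$ at a fixed point $x\in(-u_{\max},u_{\max})$ is to be estimated from $\{(u_k,y_k)\}_{k=1}^M$. We write $\|Y\|=(EY^2)^{1/2}$ and $\xi_k=|u_k-x|$.

### 2.1 Assumptions

The setting is that of Mzyk [2010].

**(A1)** The inputs $\{u_k\}_{k\in\mathbb Z}$ are i.i.d., with $|u_k|<u_{\max}$ and a density that is continuous and positive near $x$.

**(A2)** $|\lambda_j|\le c_1\lambda^j$ for all $j$, where $c_1<\infty$ and $\lambda\in(0,1)$. Only $\lambda$ is known.

**(A3)** The function $\mu$ is measurable, and $x$ is one of its continuity points.

**(A4)** The noise $\{z_k\}$ is stationary, ergodic and independent of $\{u_k\}$, and $Ez_k=0$.

**(A5)** The scales are normalized by $\sum_j\lambda_j=1$ and $u_{\max}=\frac12$.

### 2.2 Comments to assumptions

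1) A mean-square statement needs a second moment, which Mzyk [2010] leaves implicit. We use only

$$E\left[y_1^2\,\mathbf 1\{\xi_1\le a\}\right]<\infty\quad\text{for some }a>0. \tag{2}$$

This holds, for example, if $\mu$ is locally bounded and the noise has finite variance. No generality is lost, since without (2) the mean-square error is infinite for all large $M$ (Remark 3).

2) The noise is independent of the input and $P(\xi_1\le a)>0$. Hence (2) and Fubini's theorem give $E(c+z_1)^2<\infty$ for some real $c$. It follows that

$$\sigma:=\|z_1\|<\infty,\qquad \|\mu(x_1)\mathbf 1\{\xi_1\le a\}\|<\infty. \tag{3}$$

3) By (A5), $\xi_k\le1$. By (A1), after decreasing $a$ if necessary, the density of $\xi_k$ on $[0,a]$ lies between two constants $\varepsilon>0$ and $b<\infty$.

## 3. BACKGROUND OF THE APPROACH

Define

$$D_{k,m}=\sum_{j=0}^{m-1}\lambda^j\xi_{k-j},\qquad \delta_k=D_{k,k},\qquad D_k=D_{k,\infty},\qquad \tau_m=\frac{\lambda^m}{1-\lambda}.$$

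Here $\delta_k$ is Mzyk's weighted distance, which can be computed from the data, and $D_k$ is its stationary counterpart. Since $0\le\xi_j\le1$,

$$\xi_k\le D_{k,m}\le\delta_k\le D_k\le D_{k,m}+\tau_m\qquad(1\le m\le k). \tag{4}$$

By (A2) and (A5),

$$|x_k-x|=\Big|\sum_{j=0}^\infty\lambda_j(u_{k-j}-x)\Big|\le c_1D_k. \tag{5}$$

For a bandwidth $h\in(0,a]$ put

$$I_k=\mathbf 1\{\delta_k\le h\},\qquad p=P(D_k\le h).$$

The number $p$ does not depend on $k$. We call the instant $k$ *selected* if $I_k=1$. The next proposition says that selections are not too rare and are nearly uncorrelated.

**Proposition 1.** Under (A1) and (A5),

$$\log(1/p)=O(\log^2h)\quad\text{as }h\to0, \tag{6}$$

and, with $C=1+2b\sum_{m\ge1}\tau_m<\infty$,

$$\sum_{i,k=1}^M\big|E[(I_i-p)(I_k-p)]\big|\le CM. \tag{7}$$

**Proof.** Let $r=(1-\lambda)h/2$ and $m=\lceil\log_\lambda r\rceil$. If $\xi_k,\dots,\xi_{k-m+1}$ are all at most $r$, then $D_k\le(r+\lambda^m)/(1-\lambda)\le h$. Thus $p\ge(\varepsilon r)^m$, which gives (6).

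For (7), take $1\le i<k$ and now let $m=k-i$. By (4), both $I_k$ and $\mathbf 1\{D_k\le h\}$ lie between

$$\mathbf 1\{D_{k,m}\le h-\tau_m\}\quad\text{and}\quad\mathbf 1\{D_{k,m}\le h\}.$$

These two indicators depend only on $u_{i+1},\dots,u_k$, so they are independent of $I_i$. Hence both $E[I_k\mid I_i]$ and $p$ lie between their expectations, and

$$\big|E[I_k\mid I_i]-p\big|\le P(h-\tau_m<D_{k,m}\le h)\le b\tau_m.$$

The last inequality holds because, given the other inputs, the event confines $\xi_k$ to a subinterval of $[0,h]$ of length at most $\tau_m$. Since $|I_i-p|\le1$, the $(i,k)$ term of (7) is at most $b\tau_{k-i}$. Each diagonal term is at most $1$, and summation gives (7). ■

## 4. ESTIMATION OF THE STATIC CHARACTERISTIC

### 4.1 The kernel-like estimate

Let $h=h(M)>0$. In this section, sums without limits run over $k=1,\dots,M$, and $0/0$ means $0$. The window-kernel estimate of Mzyk [2010] is

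$$\widehat\mu_M(x)=\frac{\sum I_ky_k}{S},\qquad S=\sum I_k. \tag{8}$$

We shall compare its noise component with $\bar z_M=M^{-1}\sum z_k$. Von Neumann's mean ergodic theorem states that $\|\bar z_M\|\to0$ for every stationary ergodic sequence with zero mean and finite variance.

### 4.2 Limit properties

*The convergence.* The following statement contains Theorem 2 of Mzyk [2010].

**Theorem 2.** Assume (A1)–(A5) and (2). If

$$h\to0\quad\text{and}\quad\log^2h=o(\log M), \tag{9}$$

then

$$\lim_{M\to\infty}E\big(\widehat\mu_M(x)-\mu(x)\big)^2=0. \tag{10}$$

In particular, (10) holds for $h=d\log_\lambda d$, where $d=M^{-\gamma(M)}$, $\gamma(M)=(\log_{1/\lambda}M)^{-w}$ and $w\in(\frac12,1)$.

**Proof.** The particular bandwidth equals $t\lambda^t$ with $t=(\log_{1/\lambda}M)^{1-w}$. It satisfies (9) because $t\to\infty$ and $t^2=o(\log M)$.

Assume (9), and take $M$ so large that $h\le a$. With $\beta_k=\mu(x_k)-\mu(x)$,

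$$\widehat\mu_M(x)-\mu(x)=B+Z-\mu(x)\mathbf 1\{S=0\},\qquad B=\frac{\sum I_k\beta_k}{S},\quad Z=\frac{\sum I_kz_k}{S}. \tag{11}$$

We show that each of the three terms tends to zero in norm.

*Noise.* Put $e_k=(I_k-p)/(Mp)$ and $\eta=\sqrt{C/(Mp^2)}$. By (6) and (9), $p=M^{-o(1)}$, so $\eta\to0$. Expanding the squares and using (7), the independence in (A4), and $|Ez_iz_k|\le\sigma^2$, we get

$$\Big\|\sum e_k\Big\|\le\eta,\qquad\Big\|\sum e_kz_k\Big\|\le\sigma\eta.$$

Since $\sum I_k(z_k-Z)=0$, also when $S=0$, we have the identity

$$Z-\bar z_M=\sum e_kz_k-Z\sum e_k. \tag{12}$$

Given the input, $\sum e_k$ is a constant and $Z$ is either zero or a fixed average of noise samples, so the conditional second moment of $Z$ is at most $\sigma^2$. Therefore $\|Z\sum e_k\|\le\sigma\eta$, and (12) gives $\|Z-\bar z_M\|\le2\sigma\eta$. By the mean ergodic theorem, $\|Z\|\to0$.

*Empty sample.* If $S=0$, then $\sum e_k=-1$. Hence $\|\mathbf 1\{S=0\}\|\le\eta\to0$.

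*Bias.* Let $\omega(s)=\sup\{|\mu(v)-\mu(x)|:|v-x|\le c_1s\}$. By (A3), $\omega(s)\to0$ as $s\to0$, and by (5), $|\beta_k|\le\omega(D_k)$. Fix $n$. By (4), every selected $k$ has $\xi_k\le h$, and every selected $k>n$ has $D_k\le h+\tau_n$. Separating the first $n$ terms of the average $B$ and using stationarity, we obtain

$$\|B\|\le\omega(h+\tau_n)+n\,\|\beta_1\mathbf 1\{\xi_1\le h\}\|.$$

The last norm tends to zero by (3) and dominated convergence, as $P(\xi_1=0)=0$. Thus $\limsup_M\|B\|\le\omega(2\tau_n)$, and letting $n\to\infty$ completes the proof. ■

**Remark 3.** Condition (2) is necessary. On the event $\{\xi_1\le h,\ \xi_2>h,\dots,\xi_M>h\}$ only the first instant is selected, so $\widehat\mu_M(x)=y_1$. By independence,

$$E\,\widehat\mu_M(x)^2\ge P(\xi_1>h)^{M-1}\,E\left[y_1^2\,\mathbf 1\{\xi_1\le h\}\right].$$

If (2) fails, the right-hand side is infinite for all small $h>0$.

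**Remark 4.** Under (A4), an argument based only on the number of selected instants cannot suffice. If $\zeta$ is a symmetric random sign, then $z_k=(-1)^k\zeta$ is stationary and ergodic with zero mean, yet its average over any finite nonempty set of even instants equals $\zeta$. Inequality (7) supplies the information needed about where the selections fall.

*The rate of convergence.* Here we add the following assumption.

**(A6)** The function $\mu$ is Lipschitz with constant $l$.

**Corollary 5.** Under (A1)–(A6), (2) and (9),

$$\|\widehat\mu_M(x)-\mu(x)-\bar z_M\|\le\big(lc_1+o(1)\big)h. \tag{13}$$

Hence the mean-square error is $O(h^2)$ if and only if $E\bar z_M^2=O(h^2)$.

**Proof.** By (4) and (5), a selected $k$ has $|\beta_k|\le lc_1(h+\tau_k)$. On $\{S>0\}$ we therefore have

$$|B|\le lc_1\Big(h+\frac{1}{(1-\lambda)^2S}\Big),\qquad \frac1S=\frac1{Mp}-\frac{\sum e_k}{S}\le\eta+\Big|\sum e_k\Big|.$$

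So $\|B\|\le lc_1h+O(\eta)$. By (11) and the bounds already obtained, the left side of (13) is at most $\|B\|+(2\sigma+|\mu(x)|)\eta$. Finally $\eta=o(h)$, because $\eta=M^{-1/2+o(1)}$ and $h=M^{-o(1)}$. ■

## 5. OTHER BLOCK-ORIENTED STRUCTURES

With $x_k$ as in (1), the Wiener-Hammerstein system is

$$y_k=\sum_{i=0}^\infty g_i\,\mu(x_{k-i})+z_k. \tag{14}$$

The Hammerstein system is the case $x_k=u_k$. Mzyk [2010] treats both for Lipschitz $\mu$ and exponentially bounded impulse responses. The proof above needs less. Write $L=\sum_j\lambda_j$, $G=\sum_ig_i$ and $x_{\max}=\frac12\sum_j|\lambda_j|$.

**Theorem 6.** For the system (14), assume (A1) with $u_{\max}=\frac12$ and (A4) with finite noise variance. Let $\{\lambda_j\}$ and $\{g_i\}$ be absolutely summable. Let $\mu$ be measurable, bounded on $[-x_{\max},x_{\max}]$ and continuous at $Lx$. Then the estimate (8), computed with any fixed $\lambda\in(0,1)$ and any bandwidth satisfying (9), converges in mean square to $G\mu(Lx)$.

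**Proof.** The noise-free output equals $\Phi(u_k,u_{k-1},\dots)$, where

$$\Phi(v)=\sum_{i=0}^\infty g_i\,\mu\Big(\sum_{j=0}^\infty\lambda_jv_{i+j}\Big),\qquad |v_j|\le\tfrac12,$$

is a bounded function. If $\sum_j\lambda^j|v_j-x|\to0$, then every coordinate $v_j$ tends to $x$. Dominated convergence, applied to the inner and then to the outer series, gives $\Phi(v)\to G\mu(Lx)$. Therefore

$$\omega(s):=\sup\Big\{|\Phi(v)-G\mu(Lx)|:\ \sum_{j=0}^\infty\lambda^j|v_j-x|\le s\Big\}\to0\quad\text{as }s\to0.$$

The variables $\beta_k=\Phi(u_k,u_{k-1},\dots)-G\mu(Lx)$ are stationary and bounded, and $|\beta_k|\le\omega(D_k)$. Proposition 1 involves only the input, so it still holds. The proof of Theorem 2 now applies with these $\beta_k$ and $\omega$, and with $G\mu(Lx)$ in place of $\mu(x)$. ■

## 6. CONCLUSIONS

Mzyk's consistency theorem follows from a crude lower bound on the selection probability, a geometric bound on the correlation of selections, and the identity (12). The argument covers every bandwidth of the original statement and requires neither mixing nor decay of correlations in the noise. For bounded characteristics it also shows that consistency does not depend on knowing how fast the impulse responses decay. Unbounded inputs and kernels other than the window are not treated here.
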